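# A Short Proof of the Regret Bound for Online ARIMA

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Hoi, Zhao, and Sun (2016) state that the Online Newton Step, applied to a short autoregression, has regret $O((\log q+\log T)\log T)$ against the best $\mathrm{ARIMA}(k,d,q)$ predictor. Their analysis uses two auxiliary predictors, four lemmas, and the diagonalization of a companion matrix. We replace these by one observation: when a noise term is eliminated by means of the model equation, a weighted sum of the noise coefficients cannot increase. The printed theorem is false as it stands, and its expectation, decision set, and tuning must be corrected. We give a counterexample for each point. With these corrections we obtain the full claimed rate by a self-contained proof, which needs neither independent noise nor distinct characteristic roots.

## Introduction

The autoregressive integrated moving average (ARIMA) model forecasts a time series from its recent differences and its recent noise terms (Hamilton 1994). An online learner sees the former but not the latter. Anava et al. (2013) dealt with this obstacle for ARMA models by learning a longer, purely autoregressive predictor. Liu et al. (2016) carried the method over to ARIMA. Their main theorem asserts that a memory of order $\log q+\log T$ gives regret $O((\log q+\log T)\log T)$ over $T$ rounds, where $q$ is the moving average order.

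Both analyses have an optimization step and an approximation step. The first is quoted from Hazan, Agarwal, and Kale (2007), and nearly all the work lies in the second. There, one predictor estimates the noise from the whole past, and another truncates that recursion. Separate estimates then compare the ARIMA predictor with the first of these, and the first with the second.

Neither predictor is needed. We start from the ARIMA prediction itself and repeatedly eliminate its most recent noise term. Each elimination is an exact identity. After $m$ of them, what remains is an autoregression plus old noise terms whose total weight is exponentially small in $m$.

**Our Contributions.** We prove the whole approximation step with a single invariant (Lemma 1). The invariant also places the autoregressive coefficients in an $\ell_1$ ball whose radius does not depend on $m$. This is what makes the claimed rate attainable, because the printed statement needs three corrections.

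1. It compares a realized loss with an expected loss. We take expectations of both.
2. Its decision set, the unit cube, may contain no good predictor. We allow any compact convex set containing our ball.
3. It quotes the Online Newton Step bound without the dimension factor, and its learning rate has $4GD$ in place of $1/(4GD)$. We restore both. Running the same algorithm on the ball, with $G$ and $D$ measured in the $\ell_\infty$ and $\ell_1$ norms, then gives the claimed rate.

The next two sections cover earlier work and the setting. We then give the theorem and its proof, and finish with the three counterexamples.

## Related Work

The closest arguments are those of Anava et al. (2013) and Liu et al. (2016). The former is the simpler. It uses the two auxiliary predictors, three lemmas, and two inductions, and it obtains memory of order $q\log T$, with constants depending on $\sum_i|\beta_i|$. It also identifies the best coefficients in hindsight with the generating ones. The latter expresses the memory through the characteristic roots, which it assumes distinct. Xie, Bijral, and Lavista Ferres (2016) analyze gradient descent for invertible moving average parts with a diagonalizable companion matrix. Their memory depends on a condition number, and they note that the decision set must be large enough. Shao et al. (2021) give ARIMA learners without hyperparameters. Autoregressive approximation is also used to compete with Kalman filters (Kozdoba et al. 2018; Tsiamis and Pappas 2020; Ghai et al. 2020).

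Our ingredients are classical. Recursive substitution is the textbook route to the $\mathrm{AR}(\infty)$ representation (Hamilton 1994). Geometric weights are a standard tool for nonnegative recurrences, and they underlie the inductions of Anava et al. Our simplification is to apply both directly to the coefficients of the competing prediction.

The optimization argument (Lemma 2) belongs to Hazan, Agarwal, and Kale (2007). Tuning a second-order method by the range of its predictions appears in Luo et al. (2016). Wintenberger (2021) runs the Online Newton Step on autoregressions in the unit $\ell_1$ ball, with stochastic regret linear in the order.

## Online ARIMA

### ARIMA Model

Write $\nabla X_t=X_t-X_{t-1}$, and put
$$Y_t=\nabla^dX_t,\qquad Z_t=\sum_{i=0}^{d-1}\nabla^iX_{t-1}.$$
Then $X_t=Y_t+Z_t$, and $Z_t$ is known before round $t$. The series is $\mathrm{ARIMA}(k,d,q)$ with generating pair $(\alpha^\circ,\beta^\circ)$ if
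$$\epsilon_t=Y_t-\sum_{i=1}^k\alpha^\circ_iY_{t-i}-\sum_{i=1}^q\beta^\circ_i\epsilon_{t-i},\tag{1}$$
where $\epsilon_t$ is the noise. We take Eq. 1 to hold at all integer times, with the past observations available. This includes a process started at rest, that is, with $X_t=\epsilon_t=0$ for $t\le0$. Other initial values add only a constant to the regret (Remark 3).

### Online ARIMA Algorithms

In round $t$ the learner predicts a number $u$, sees $X_t$, and pays $\ell_t(X_t,u)$, which is convex and differentiable in $u$. The loss may be chosen adversarially. A pair $(\alpha,\beta)$ predicts
$$\tilde X_t(\alpha,\beta)=Z_t+\sum_{i=1}^k\alpha_iY_{t-i}+\sum_{i=1}^q\beta_i\epsilon_{t-i}$$
and pays $f_t(\alpha,\beta)=\ell_t(X_t,\tilde X_t(\alpha,\beta))$. The learner fixes $m\ge1$, sets $n=m+k$, and uses predictions
$$\tilde X_t(\gamma)=Z_t+\sum_{i=1}^n\gamma_iY_{t-i},$$
with loss $\ell_t^m(\gamma)=\ell_t(X_t,\tilde X_t(\gamma))$. The vector $\gamma$ ranges over a compact convex set $\mathcal K\subset\mathbb R^n$.

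Let $D$ bound the diameter of $\mathcal K$, and let $G$ bound the gradients of all $\ell_t^m$ on $\mathcal K$. Either both are measured in the Euclidean norm, as in Liu et al., or $D$ is measured in $\ell_1$ and $G$ in $\ell_\infty$.

**ARIMA-ONS.** For this algorithm we suppose that every $e^{-\lambda\ell_t^m}$ is concave on $\mathcal K$, for some $\lambda>0$. Write $\|x\|_A^2=x^\top Ax$, and let $\Pi^A_{\mathcal K}$ be the projection onto $\mathcal K$ in this norm.

> **Algorithm 1** ARIMA-ONS (Liu et al. 2016)
>
> Given $m$, $\eta$, $A_0$, and any $\gamma^1\in\mathcal K$, for $t=1,\dots,T$:
> 1. Predict $\tilde X_t(\gamma^t)$ and observe $X_t$.
> 2. Let $g_t$ be the gradient of $\ell_t^m$ at $\gamma^t$, and put $A_t=A_{t-1}+g_tg_t^\top$.
> 3. Put $\gamma^{t+1}=\Pi_{\mathcal K}^{A_t}\big(\gamma^t-\eta^{-1}A_t^{-1}g_t\big)$.

**ARIMA-OGD.** This variant uses Euclidean $G$ and $D$ and the update $\gamma^{t+1}=\Pi^I_{\mathcal K}\big(\gamma^t-\frac{D}{G\sqrt T}g_t\big)$.

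## Main Theoretical Results

We use the assumptions of Liu et al., with the second and third weakened.

1. All roots of $z^q-\sum_{i=1}^q|\beta_i|z^{q-i}$ have modulus at most $\rho$, where $0<\rho<1$. This is their stationarity assumption, and $\rho$ is their $\lambda_{max}$.
2. $\mathbb E|\epsilon_t|\le M$ for all $t$, and the expected losses exist. Independence is not required.
3. $\ell_t(X_t,u)-\ell_t(X_t,v)\le L|u-v|$ whenever $u=\tilde X_t(\gamma)$ with $\gamma\in\mathcal K$, and $v\in\mathbb R$. Every $L$-Lipschitz loss satisfies this.
4. $|\alpha_i|\le c$ for all $i$.

Call $(\alpha,\beta)$ *admissible* if it satisfies Assumptions 1 and 4. The generating pair is assumed admissible. Define
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E[\ell_t^m(\gamma^t)]-\inf_{(\alpha,\beta)\text{ admissible}}\ \sum_{t=1}^T\mathbb E[f_t(\alpha,\beta)],$$
and let
$$R=\frac{1+kc}{1-\rho},\qquad \mathcal B=\{\gamma\in\mathbb R^n:\|\gamma\|_1\le R\}.$$
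The memory is that of Liu et al., rounded to an integer:
$$m=\max\{1,\lceil\log_{1/\rho}(TLMq)\rceil\}.$$

**Theorem 1.** *Let $k,q\ge1$ and $\mathcal K\supseteq\mathcal B$. Run Algorithm 1 with $\eta=\frac12\min\{\frac1{4GD},\lambda\}$ and $A_0=(\eta D)^{-2}I$. Under Assumptions 1–4,*
$$\mathrm{Reg}_T\le\max\{4GD,1/\lambda\}\,\big(1+n\log(1+T)\big)+1.\tag{2}$$
*If $|Y_t|\le B$ for all $t$ and $\mathcal K=\mathcal B$, one can take $G=LB$ and $D=2R$, and then*
$$\mathrm{Reg}_T=O\big((m+k)\log T\big)=O\big((\log q+\log T)\log T\big).\tag{3}$$
*The implied constants depend only on $k,c,\rho,L,M,B,\lambda$.*

Liu et al. likewise use a bound on the data, their $X_{max}$, to evaluate $G$. A bound $|X_t|\le X_{max}$ gives $B=2^dX_{max}$.

*Proof.* **Step 1:** Fix an admissible $(\alpha,\beta)$, and take $\gamma\in\mathcal B$ and $w$ from Lemma 1 below. By Assumption 3,
$$\ell_t^m(\gamma)\le f_t(\alpha,\beta)+L\sum_i|w_i|\,|\epsilon_{t-i}|.$$
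The last term has expectation at most $LM\rho^m\le1/T$. Hence
$$\sum_{t=1}^T\mathbb E[\ell_t^m(\gamma)]\le\sum_{t=1}^T\mathbb E[f_t(\alpha,\beta)]+1.\tag{4}$$

**Step 2:** Since $\gamma\in\mathcal K$, Lemma 2 applies to it. Taking expectations there and using Eq. 4 gives Eq. 2.

For Eq. 3, note that $\mathcal B$ has $\ell_1$ diameter $2R$. By Assumption 3, the derivative of the loss at any prediction from $\mathcal K$ is at most $L$ in absolute value. So each coordinate of the gradient of $\ell_t^m$ is at most $LB$ in absolute value. Substituting these bounds in Eq. 2 completes the proof. ∎

It remains to prove the two lemmas. The first takes the place of all four lemmas of Liu et al.

**Lemma 1.** *For every admissible $(\alpha,\beta)$ there are $\gamma\in\mathcal B$ and numbers $w_{m+1},\dots,w_{m+q}$, depending on neither $t$ nor the data, such that*
$$\tilde X_t(\alpha,\beta)=\tilde X_t(\gamma)+\sum_{i=m+1}^{m+q}w_i\epsilon_{t-i}\qquad\text{and}\qquad\sum_i|w_i|\le\rho^m.$$

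*Proof.* The polynomial in Assumption 1 is monic and has no real root above $\rho$, so it is nonnegative at $\rho$. Dividing by $\rho^q$ gives
$$\sum_i|\beta_i|\rho^{-i}\le1,\qquad\text{and likewise}\qquad\sum_i|\beta_i^\circ|\rho^{-i}\le1.\tag{5}$$
We maintain a representation
$$\tilde X_t(\alpha,\beta)=Z_t+\sum_i\gamma_iY_{t-i}+\sum_iw_i\epsilon_{t-i}\qquad\text{with}\qquad W:=\sum_i|w_i|\rho^{-i}\le1,$$
starting from $(\gamma,w)=(\alpha,\beta)$, padded with zeros.

For $j=1,\dots,m$ in turn, replace $\epsilon_{t-j}$ by its expression from Eq. 1. This removes $|w_j|\rho^{-j}$ from $W$, and by Eq. 5 it adds at most
$$|w_j|\sum_i|\beta_i^\circ|\rho^{-j-i}\le|w_j|\rho^{-j}.$$
So $W\le1$ is preserved. In particular, the coefficient being eliminated satisfies $|w_j|\le\rho^j$, and the step increases $\|\gamma\|_1$ by at most $(1+kc)\rho^j$.

After step $m$, the lags of $Y$ are at most $m+k$, and
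$$\|\gamma\|_1\le kc+(1+kc)\sum_{j\ge1}\rho^j\le R.$$
The remaining noise lags lie between $m+1$ and $m+q$, so $\sum_i|w_i|\le\rho^mW\le\rho^m$. ∎

The second lemma is the standard step, which the earlier proofs cite. We reproduce the argument of Hazan, Agarwal, and Kale (2007), so that the dimension factor and the choice of norms can be checked.

**Lemma 2.** *With $\eta$ and $A_0$ as in Theorem 1, for every realization and every $\gamma\in\mathcal K$,*
$$\sum_{t=1}^T\big(\ell_t^m(\gamma^t)-\ell_t^m(\gamma)\big)\le\frac{1+n\log(1+T)}{2\eta}.$$

*Proof.* Let $r_t=g_t^\top(\gamma^t-\gamma)$, so that $|2\eta r_t|\le2\eta GD\le\frac14$. Since $2\eta\le\lambda$, the function $e^{-2\eta\ell_t^m}$ is concave and lies below its tangent at $\gamma^t$. Together with $\log(1+x)\le x-x^2/4$ for $|x|\le\frac14$, this gives
$$2\eta\big(\ell_t^m(\gamma^t)-\ell_t^m(\gamma)\big)\le\log(1+2\eta r_t)\le2\eta r_t-\eta^2r_t^2.$$
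Put $\Phi_t=\eta^2\|\gamma^{t+1}-\gamma\|_{A_t}^2$. Then $\Phi_0\le1$, because $\|\gamma^1-\gamma\|_2\le D$ for either choice of norms. Projection does not increase the distance to $\gamma$, so
$$\Phi_t\le\Phi_{t-1}+\eta^2r_t^2-2\eta r_t+g_t^\top A_t^{-1}g_t.$$
The rank-one determinant formula gives
$$g_t^\top A_t^{-1}g_t=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}}.$$
Combining the three displays and summing over $t$,
$$2\eta\sum_{t=1}^T\big(\ell_t^m(\gamma^t)-\ell_t^m(\gamma)\big)\le1+\log\frac{\det A_T}{\det A_0}.$$
Every diagonal entry of $A_T$ is at most $(\eta D)^{-2}+TG^2\le(\eta D)^{-2}(1+T)$. Hadamard's inequality therefore gives $\det A_T\le(1+T)^n\det A_0$. ∎

Eq. 4 does not involve the algorithm, so it also yields the second theorem of Liu et al.

**Theorem 2.** *Under Assumptions 1–4, ARIMA-OGD on any $\mathcal K\supseteq\mathcal B$ satisfies $\mathrm{Reg}_T\le GD\sqrt T+1$. If $|Y_t|\le B$ and $\mathcal K=\mathcal B$, one can take $G=LB\sqrt n$ and $D=2R$, which gives $\mathrm{Reg}_T=O\big(\sqrt{(\log q+\log T)T}\big)$.*

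*Proof.* For convex losses, projected gradient descent with step $D/(G\sqrt T)$ has regret at most $GD\sqrt T$ against every point of $\mathcal K$ (Zinkevich 2003). Combine this with Eq. 4. ∎

**Remark 1 (squared loss).** Let $H=(1+R)B$. On $\mathcal B$ we have $|X_t-\tilde X_t(\gamma)|\le H$. Since $(x-u)^2-(x-v)^2\le2|x-u|\,|u-v|$, Assumption 3 holds with $L=2H$. Since $e^{-\lambda x^2}$ is concave where $x^2\le1/(2\lambda)$, we may take $\lambda=1/(2H^2)$. Neither constant depends on $q$ or $T$, so Eq. 3 applies. The values of $G,D,\lambda$ that Liu et al. assign to this loss satisfy $GD+1/\lambda=\Theta(m+k)$. With those values, Eq. 3 is also their first expression, $O((GD+1/\lambda)\log T)$.

**Remark 2 (the benchmark).** Liu et al. leave the range of their minimum implicit and apply their assumptions to the minimizer. We compete with every pair satisfying those assumptions, whether or not it generated the data. For the squared loss with zero-mean noise independent of the past, the generating pair is optimal over all of $\mathbb R^k\times\mathbb R^q$. In that case our benchmark equals the unrestricted minimum.

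**Remark 3 (initial values).** Suppose Eq. 1 holds only for $t\ge1$, starting from finitely many integrable initial values, and extend these backward by zeros. Then Eq. 1 holds with an extra term $\delta_s$ at finitely many times $s\le0$. Step $j$ of Lemma 1 leaves the additional remainder $w_j\delta_{t-j}$, where $|w_j|\le\rho^j$. The regret bounds grow by at most $\frac{L}{1-\rho}\sum_s\mathbb E|\delta_s|$, which does not depend on $T$.

## Examples

These examples show why the printed statement must be corrected. They play no part in the proof. In each one, $d=0$, $k=q=c=1$, the process starts at rest, and $n=\Theta(\log T)$. We read the printed decision set as $[-1,1]^n$, in agreement with its stated diameter.

**Setting 1 (the expectation).** Take $\alpha^\circ=-\frac12$ and $\beta^\circ=\frac12$, so that $X_t=\epsilon_t$. Let the noise be independent and uniform on $\{-1,0,1\}$, and use the squared loss. Every prediction is at distance at least $1$ from one of $\pm1$. Hence the learner loses at least $T$ on some realization, while the generating pair has expected loss $2T/3$. No sublinear bound on realized minus expected loss can hold for all sequences.

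**Setting 2 (the decision set).** Take $\alpha^\circ=\beta^\circ=\frac34$ and the squared loss. Let $\epsilon_t$ be an independent random sign at the positive multiples of $2n$, and zero elsewhere. A unit pulse contributes $1$ immediately and $\frac32(\frac34)^{j-1}$ after $j\ge1$ steps. So at a pulse time $s$, up to errors $O((3/4)^n)$,
$$X_{s+1}=\tfrac32\epsilon_s,\qquad X_s=\epsilon_s,\qquad X_{s-1}=\dots=X_{s-n+1}=0.$$
Every $\gamma\in[-1,1]^n$ therefore loses at least $\frac14-o(1)$ in round $s+1$, where the generating pair loses nothing. That pair predicts the conditional mean, so no learner beats it in expectation in any round. Every learner confined to the cube thus has regret $\Omega(T/\log T)$.

**Setting 3 (the dimension factor and the tuning).** Take $X_t=\epsilon_t$ as in Setting 1, now with random signs at the positive multiples of $n$ and zeros elsewhere. For $s\ge1$, block $s$ consists of the rounds $t=sn+i$ with $1\le i\le n$. In it the adversary uses the loss $(u-(-1)^{s+1}X_{sn})^2$, so that
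$$\ell_t^m(\gamma)=\big(\gamma_i-(-1)^{s+1}\big)^2.$$
Pair each odd block with the next one, and set the loss to zero outside complete pairs. The competitor $(\alpha,\beta)=(0,0)$ pays $1$ in each paired round, as does the point $\gamma=0$ of the cube. On the cube, the Euclidean constants are $G=4$ and $D=2\sqrt n$, and $\lambda=\frac18$.

Run Algorithm 1 on the cube with $A_0=(\eta D)^{-2}I$ and $n^{-O(1)}\le\eta\le1$. Each $A_t$ is diagonal, so the projection clips coordinates. In an odd block $s$, a coordinate moves from $x$ to
$$x'=x+h(1-x),\qquad h=\min\{1,2/(\eta a)\},$$
where $a\le(\eta D)^{-2}+16s$ is its diagonal entry. Over blocks $s$ and $s+1$, the excess loss of this coordinate is
$$(x-1)^2+(x'+1)^2-2\ \ge\ x^2+2h(1-x)\ \ge\ 2h-h^2\ \ge\ h.$$
For large $T$ and $s\ge\sqrt T$, we have $h\ge1/(16\eta s)$. Summing over the coordinates and the odd blocks gives regret $\Omega((n/\eta)\log T)$. There are three consequences.

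- The printed tuning gives $\eta=\frac1{16}$ and regret $\Omega(n\log T)$, whereas $(GD+1/\lambda)\log T=O(\sqrt n\log T)$.
- The printed tuning with $\lambda=1/n$, the value Liu et al. use for the squared loss, gives regret $\Omega(\log^3T)$.
- Replacing $4GD$ by $1/(4GD)$, but keeping the cube and its Euclidean constants, gives regret $\Omega(\log^{5/2}T)$.

So correcting the misprint alone does not produce the rate $O(\log^2T)$ of Eq. 3.

## Conclusion

The approximation behind online ARIMA consists of $m$ substitutions of the model equation, controlled by one weighted sum. That sum bounds both the leftover noise and the $\ell_1$ norm of the resulting autoregression. Combined with the standard analysis of the Online Newton Step, it gives the $O((\log q+\log T)\log T)$ regret claimed by Liu et al., for the corrected statement and with explicit constants.
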